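# Keep Five, Solve Rarely: Nearly Tight Bounds for Re-solving Binary Programs under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Ai et al. (2025) ask when to pay a cost $C$ to re-solve a mixed-integer linear program (MILP) with a noisy objective. They compare their policy with a benchmark that re-solves for free at every step. We determine, up to logarithmic factors, how close any policy can come to this benchmark in the worst case. We consider a stable period of $T$ steps, i.i.d. standard Gaussian noise on the coefficients of binary variables, and a known bound $w\ge1$ on the Gaussian width of the feasible set. Solutions come from an exact black-box solver, which accepts arbitrary objectives and several calls per step.

1) A policy that keeps five solutions reproduces **all $T$ decisions** of the benchmark with probability $1-\eta$. It uses $O(w^2\log T\cdot\log^4(w\log T/\eta))$ expected calls, regardless of the dimension and of the optimality gaps.
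2) On an explicit instance, $\Omega(w^2\log(1+T/w^2))$ calls are necessary for this task, for large $w$ and $T$ up to a doubly exponential function of $w$.
3) The minimax excess of the cumulative loss over the benchmark is $C\max\{1,\min\{T,w^2,(w\sqrt T/C)^{1/2}\}\}$, up to logarithmic factors.

For fixed $w$ and $C$ this excess is polylogarithmic in $T$. In contrast, every policy that keeps only its latest solution has worst-case excess $\Omega(T^{1/6})$.

## 1 Introduction

A routing service observes noisy travel times and must choose a route at every step. If computation were free, it would average its observations and solve a new MILP each time. Ai et al. (2025) charge for each solve and train a policy, called POC, that either keeps the current solution or replaces it. To judge POC, they also report the loss of re-solving at every step for free. When the change points of the environment are known, they call this benchmark LBwCP. All of their policies stay above it. How much of such a gap is unavoidable?

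Skipping a solve seems to cost accuracy, because the optimizer of the sample mean can change about $\sqrt T$ times. For binary decisions, however, these changes come in bursts, and during a burst the lead passes among very few solutions. A policy that has fetched those solutions can follow the lead by comparing their objective values. The difficulty is to find them in advance, and to be confident that none is missing, without learning the feasible set. We show that a few solves at randomly perturbed objectives do both.

**Our Contributions.** Our results concern a stable period with isotropic Gaussian noise of known variance on binary variables, a known width bound $w$, and a black-box solver (Assumptions 3.1 and 3.2).

First, we reproduce the benchmark exactly, with high probability, using $w^2\log T$ calls times a polylogarithm of this quantity. The proof rests on a new isolation lemma, which bounds the probability of a near-tie among several solutions by the Gaussian width alone.

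Second, we prove nearly matching lower bounds, which make $w^2$ a threshold. With $N$ calls, $N$ below a small multiple of $\min\{T,w^2\}$, every policy has worst-case excess optimization loss $\Omega(w\sqrt T/N)$. A fixed schedule with $O(N+\log T)$ calls achieves this order. With $w^2$ calls times a polylogarithmic factor, the excess is negligible.

Third, we show which restrictions prevent this improvement. The table gives the minimax excess cumulative loss for fixed $w$ and $C$ as $T\to\infty$.

| Policy class | What is charged | Excess over the benchmark |
|---|---|---|
| Data-independent schedules | solver calls | $\Theta(T^{1/4})$ |
| Policies that keep one solution, including POC | solver calls | $\Omega(T^{1/6})$ |
| All policies | solver calls and changes of solution | $\Theta(T^{1/6})$ |
| All policies | solver calls | $O(\log^5T)$ |

### 1.1 Related Works

Our work draws on three areas.

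**Costly re-solving and retraining.** The closest work is Ai et al. (2025), whose loss and benchmark we adopt. Their theorems bound the number and spacing of optimal re-solves under an assumed power-law learning curve. They do not bound the gap to the benchmark. Mahadevan and Mathioudakis (2023), Regol et al. (2025) and Katz (2026) study the keep-or-replace decision for predictive models. The exponent in the $T^{1/6}$ rate comes from the classical cube-root law for hysteresis under small fixed costs (Dixit, 1991). Our addition there is a finite-sample bound for every binary feasible set, with the optimal dependence on $w$.

**Learning with few switches or oracle calls.** Altschuler and Talwar (2018) and Sherman and Koren (2021) study regret under a switching budget. For i.i.d. data, $O(\log\log T)$ switches or oracle calls suffice for regret $\tilde O(\sqrt T)$, even with partial feedback (Cesa-Bianchi et al., 2013; Kim et al., 2025). Such guarantees allow an excess of order $\sqrt T$ over the benchmark, and this excess is the quantity we study. Replacing solver calls by a cache is an established idea (Braun et al., 2017; Mulamba et al., 2021). So is certifying that an optimum stays valid while the input moves (Basch et al., 1999). We know of no earlier bound in terms of the Gaussian width on the calls needed to follow the empirical optimizer exactly.

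**Isolation lemmas.** Beier and Vöcking (2006) bound the probability of a near-tie in a randomly perturbed binary program. Röglin and Teng (2009) treat ties among several solutions through linear independence, an idea we also use. Their bounds are polynomial in the number of variables. Devroye et al. (2013) control the *lead pack* of a perturbed leader by shifting the Gaussian density, and obtain $O(\sqrt T)$ switches. We borrow that notion and the idea of a shift. The new step is to fit a two- or three-dimensional grid of shifts into space without overlap. We then apply an inequality of McMullen (1991) and Vitale (1996); see Mourtada (2023) for a recent account of it.

## 2 Preliminaries

Let $X\subseteq\{0,1\}^d$ have at least two elements and let $f:X\to\mathbb R$ be arbitrary. For an objective $c\in\mathbb R^d$, write
$$F_c(x)=c^\top x+f(x),\qquad x(c)\in\arg\max_{x\in X}F_c(x),$$
with a fixed rule for ties. This covers MILPs whose uncertain coefficients multiply binary variables. The term $f(x)$ is then the optimal contribution of all other variables, which we assume is attained.

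At step $n\in\{1,\dots,T\}$, where $T\ge2$, a policy has seen $c_1,\dots,c_n$, which have an unknown mean $\mu$. It deploys $x_n\in X$ and earns $F_{c_{n+1}}(x_n)$. The benchmark deploys $\hat x_n=x(\hat c_n)$, where $\hat c_n=\frac1n\sum_{t\le n}c_t$. The *excess loss* of the policy is
$$\mathrm{EL}=\sum_{n=1}^T\mathbb E\big[F_\mu(\hat x_n)-F_\mu(x_n)\big].$$

Let $Q$ count the solver calls and let $S$ count the steps $n\ge2$ with $x_n\ne x_{n-1}$. The *price* of the policy is $\mathrm{EL}+C\,\mathbb EQ$. It equals the expected cumulative loss of Ai et al. (2025) minus that of LBwCP, because their clairvoyant term cancels.

A *single-incumbent* policy always deploys the output of its latest call, so $S\le Q$. POC is of this type. A *schedule* is a single-incumbent policy that solves at $\hat c_n$, at times chosen independently of the data.

We write $|\cdot|$ for the Euclidean norm of a vector and the cardinality of a set. The letters $g,g'$ denote independent standard Gaussian vectors. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

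## 3 Theoretical Analysis

All results use the following two assumptions. Proofs are in Appendix A.

**Assumption 3.1.** The observations are i.i.d. $\mathcal N(\mu,I_d)$. The policy knows $T$ and a number $w\ge1$ with $\mathbb E\max_{x\in X}g^\top x\le w$.

**Assumption 3.2.** A call at any $c\in\mathbb R^d$ returns $x(c)$ and $f(x(c))$. Several calls may be made in one step, and every call is counted. Only solutions returned by the solver may be deployed.

A known common variance can be scaled to one. If every solution has at most $k$ ones, we may take $w^2=2k^2\log(d+1)$, so $w$ can be far smaller than $d$. Our policies know nothing else about $(X,f)$. Our lower bounds allow the policy to know both.

**Theorem 3.1.** *Let $\eta\in(0,1/2]$, $J=\lfloor\log_2T\rfloor+1$ and $\Lambda=\log(2wJ/\eta)$. Under Assumptions 3.1 and 3.2, the policy of Section 4 keeps at most five solutions between steps, and on every instance it satisfies*
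$$\mathbb P(x_n=\hat x_n\text{ for all }n\le T)\ge1-\eta,\qquad \mathbb EQ\lesssim w^2\Lambda^4\log T,\qquad \mathrm{EL}\lesssim wT\sqrt\eta .$$

The policy needs only an upper bound on the length of the period. Restarting it with error probability $\eta/P$ and taking a union bound gives the following.

**Corollary 3.1.** *Suppose the horizon consists of at most $P$ fixed periods, each satisfying Assumption 3.1 with its own mean. Suppose the policy knows $P$ and is told when an observation opens a new period. Under Assumption 3.2, LBwCP can be reproduced with probability $1-\eta$ using $O(Pw^2(\Lambda+\log P)^4\log T)$ expected calls.*

One example gives all our lower bounds. The *cube instance* has $X=\{0,1\}^d$, $f=0$ and a random mean $\mu\sim\mathcal N(0,I_d/T)$. It is a matching problem on $d$ disjoint edges, and its Gaussian width is $d/\sqrt{2\pi}$.

**Theorem 3.2.** *On the cube instance, under Assumption 3.2, the following hold, with probabilities and expectations also taken over $\mu$.*

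*(a) Suppose $d^2\log(1+T/d^2)\le e^{d/7}$. If $x_n=\hat x_n$ for all $n\le T$ with probability at least $1/2$, then $\mathbb EQ\gtrsim d^2\log(1+T/d^2)$.*

*(b) There is a universal $\kappa>0$ such that $\mathbb EQ\le N\le\kappa\min\{T,d^2\}$ implies $\mathrm{EL}\gtrsim d\sqrt T/N$.*

For constant $\eta$ and $T\ge d^3$ in the stated range, part (a) matches Theorem 3.1 up to the fourth power of the logarithm of the bound. Some limit on $T$ is needed, since $2^d$ calls list the whole cube. Part (b) shows that order $w^2$ calls are needed even if we only ask for a small loss. Together with a fixed schedule, these results determine the minimax price.

**Theorem 3.3.** *Let $C>0$ and*
$$N^*=\max\Big\{1,\ \min\big\{T,\ w^2,\ (w\sqrt T/C)^{1/2}\big\}\Big\}.$$
*Under Assumptions 3.1 and 3.2, with the supremum over all $(d,X,f,\mu)$ of width at most $w$,*
$$CN^*\ \lesssim\ \inf_{\text{policies}}\ \sup_{\text{instances}}\ \big(\mathrm{EL}+C\,\mathbb EQ\big)\ \lesssim\ CN^*\log^5(2wT+1/C).$$

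The three terms in the minimum correspond to solving at every step, keeping a pool of solutions, and following a schedule.

The cost in Ai et al. (2025) can stand either for computation or for the disruption of changing a plan. These two readings lead to different rates.

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, the following hold for the instances of width at most $w$. In (a) and (b), assume $T\ge12$ and $1/T\le C\le\sqrt T/w^3$.*

*(a) Every policy has $\mathrm{EL}+C\,\mathbb ES\gtrsim wC^{2/3}T^{1/6}$ on some instance. In particular, this bounds from below the worst-case price of every single-incumbent policy.*

*(b) Some policy has $\mathrm{EL}+C\,\mathbb E[Q+S]\lesssim wC^{2/3}T^{1/6}+Cw^2\log^5(2wT)$ on every instance.*

*(c) For every $C>0$, every schedule has price $\gtrsim\min\{CT,\sqrt{Cw}\,T^{1/4}\}$ on some instance. Some schedule has price $\lesssim\sqrt{Cw}\,T^{1/4}+C\log T$ on every instance.*

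By part (a), no choice of features or training brings the worst-case price of POC below order $T^{1/6}$ in this model. When the cost is computational, keeping five solutions does.

## 4 Methodology

The policy of Theorem 3.1 divides time into blocks and tests whether four solutions suffice for the next block.

**Blocks.** Epoch $j\in\{0,\dots,J-1\}$ consists of the steps in $[2^j,2^{j+1})$. For $0\le i\le j$, it splits into $2^i$ *blocks of depth $i$*, each of length $2^{j-i}$. Set
$$b=6+\log(J/\eta),\qquad\lambda_i=\sqrt{8(i+b)},\qquad m_i=5\lceil\lambda_i^2/p_0\rceil,\qquad p_0=\mathbb P(\mathcal N(0,1)>1)^4 .$$
Let $i_0$ be the least integer $i\ge0$ with $2^i\ge32w^2(i+b)$. In epochs $j\le i_0$, the policy computes and deploys $\hat x_n$ at every step. In later epochs, it processes the blocks of depth $i_0$ in order. It stops after step $T$.

**Probing.** A block $[n,n+\ell)$ of depth $i$ is processed at step $n$ as follows.

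1. If $\ell=1$, compute and deploy $\hat x_n$. Otherwise continue.
2. Put $r=2\lambda_i\sqrt\ell/n$. Call the solver at $m_i$ *probes* $\hat c_n+rg'$, each with a fresh standard Gaussian $g'$. Let $\mathcal P$ be the set of returned solutions.
3. If $|\mathcal P|\le4$, *accept* the block. At each of its steps $n'$, deploy a maximizer of $F_{\hat c_{n'}}$ over $\mathcal P\cup\{\hat x_1\}$.
4. If $|\mathcal P|\ge5$, *split* the block and process each half when it starts.

**Why four solutions?** Up to logarithms, the number of blocks at a given depth grows like $r^{-2}$. Five binary vectors contain four affinely independent ones, so a near-tie among them has probability of order $r^3$. The expected number of splits is therefore summable over the depths. The extra solution $\hat x_1$ only limits the loss when a test errs.

## 5 Conclusion and Discussion

For binary decisions under isotropic Gaussian noise in a stable period, about $w^2\log T$ solver calls reproduce the free benchmark. With far fewer than $\min\{T,w^2\}$ calls, a fixed schedule is nearly minimax. The constants in our policy are large, and we have not tested it experimentally.

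Three questions remain open. Can the factor $\Lambda^4$ be removed? Does a bound in terms of the width hold for correlated noise or for general integer variables? Can one also reproduce a benchmark that estimates the change points from the data?

## Appendix A. Proofs Omitted from Section 3

### A.1 An Isolation Lemma

Distinct points of $X$ are at distance at least $1$. Since $\mathbb E\max\{g^\top x,g^\top y\}=|x-y|/\sqrt{2\pi}$, we also have $\operatorname{diam}X\le\sqrt{2\pi}\,w$. When $c$ has a density, the maximizer of $F_c$ is almost surely unique.

For $r>0$, define the *gap* of a solution and the *lead pack* by
$$\gamma_x(c)=\max_{y\in X\setminus\{x\}}\frac{F_c(y)-F_c(x)}{|y-x|},\qquad L(c,r)=\{x\in X:\gamma_x(c)\le r\}.$$
If $x\in L(c,r)$ and $x'\in L(c',r)$, adding the two defining inequalities gives
$$(c'-c)^\top(x-x')\le2r|x-x'|.\tag{1}$$
Let $y$ attain the maximum in $\gamma_x(c)$ and put $e_x(c)=(x-y)/|x-y|$. Comparing $x$ with $y$ shows that
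$$x(c')=x\quad\Longrightarrow\quad e_x(c)^\top(c'-c)\ge\gamma_x(c).\tag{2}$$

We use the following inequality (McMullen, 1991; Vitale, 1996). For every nonempty compact $Y\subset\mathbb R^d$,
$$\mathbb E\exp\Big(\max_{p\in Y}\big(g^\top p-|p|^2/2\big)\Big)\le\exp\Big(\mathbb E\max_{p\in Y}g^\top p\Big).\tag{3}$$

**Lemma A.1.** *Let $s>0$. Take finitely many Borel sets $A_l$ and points $p_l\in s\operatorname{conv}X$ such that the translates $A_l+p_l$ are pairwise disjoint. Then $\sum_l\mathbb P(a+g\in A_l)\le e^{sw}$ for every $a\in\mathbb R^d$.*

*Proof.* A change of variables gives
$$\mathbb P(a+g\in A_l)=\mathbb E\big[\mathbf 1\{a+g\in A_l+p_l\}\,e^{g^\top p_l-|p_l|^2/2}\big].$$
At most one of these indicators is nonzero. Sum over $l$ and apply (3) with $Y=s\operatorname{conv}X$. ∎

**Lemma A.2 (Isolation).** *Let $c=a+\tau g$, with $a\in\mathbb R^d$ and $\tau>0$. For every $r>0$,*

*(i) $\mathbb E|L(c,r)|\le e^{2rw/\tau}$;*

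*(ii) $\mathbb P(|L(c,r)|\ge3)\lesssim(rw/\tau)^2$;*

*(iii) $\mathbb P(|L(c,r)|\ge5)\lesssim(rw^2/\tau)^3$.*

*Proof.* Dividing $c$, $f$ and $r$ by $\tau$, we may assume $\tau=1$.

For (i), let $A_x=\{c:x\in L(c,r)\}$ and $s>2r$. Suppose $c+sx=c'+sx'$ with $c\in A_x$ and $c'\in A_{x'}$. Then (1) gives $s|x-x'|^2\le2r|x-x'|$, so $x=x'$. Apply Lemma A.1 and let $s\downarrow2r$.

We prove (ii) and (iii) together, taking $k=2$ and $k=3$ respectively. An affine subspace of dimension $h$ contains at most $2^h$ binary vectors, because some $h$ coordinates determine its points. So in both cases the event implies that $L(c,r)$ contains $k+1$ affinely independent points.

*Step 1: ordering the points.* Put $\kappa_2=2$ and $\kappa_3=31w$. We claim that any $k+1$ affinely independent points of $X$ can be ordered as $\mathbf x=(x_0,\dots,x_k)$ so that, for all $\zeta\in\mathbb R^k$ and $q=\sum_{i=1}^k\zeta_i(x_i-x_0)$,
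$$\max_i|\zeta_i|\le4|q|,\qquad\sum_{i=1}^k|\zeta_i|\,|x_i-x_0|\le\kappa_k|q|.\tag{4}$$
Call a tuple that satisfies (4) *admissible*.

For $k=2$, let $z$ be the coordinatewise majority of the three points. The vectors $v_i=x_i-z$ have disjoint supports. Order them so that $|v_0|$ is smallest. Then $|q|^2\ge\zeta_1^2|v_1|^2+\zeta_2^2|v_2|^2$ and $|x_i-x_0|\le\sqrt2|v_i|$. Cauchy–Schwarz gives the second inequality. The first follows from it, since $|x_i-x_0|\ge1$.

For $k=3$, take any order and choose three coordinates on which the vectors $x_i-x_0$ form a nonsingular matrix. Its determinant is a nonzero integer and its cofactors are at most $2$ in absolute value. Hence $|\zeta_i|\le2\sqrt3|q|\le4|q|$. The second inequality follows from $12\operatorname{diam}X\le31w$.

*Step 2: a grid of shifts.* Let $\varepsilon=500\kappa_krw$. We may assume $\varepsilon\le1$, since otherwise the bound is trivial. Let $\mathcal G=(\varepsilon\mathbb Z\cap[0,\frac1{12}])^k$, so that $|\mathcal G|\ge(12\varepsilon)^{-k}$. For admissible $\mathbf x$ and $\beta\in\mathcal G$, define $A_{\mathbf x}=\bigcap_{i=0}^kA_{x_i}$ and
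$$p(\mathbf x,\beta)=\sum_{i=0}^k2^ix_i+\sum_{i=1}^k\beta_i(x_i-x_0)=\sum_{i=0}^k\alpha_ix_i.$$
Here $\alpha_0=1-\sum_i\beta_i$ and $\alpha_i=2^i+\beta_i$ for $i\ge1$. These weights are at least $3/4$, and their sum is $2^{k+1}-1\le15$.

*Step 3: the sets $A_{\mathbf x}+p(\mathbf x,\beta)/w$ are pairwise disjoint.* Suppose that $c+p/w=c'+p'/w$, where $c\in A_{\mathbf x}$, $c'\in A_{\mathbf x'}$, $p=p(\mathbf x,\beta)$ and $p'=p(\mathbf x',\beta')$. Let $D=|p-p'|$.

Consider a coordinate on which $x_i$ and $x_i'$ differ for some $i$. By uniqueness of binary expansions, $\sum2^ix_i$ and $\sum2^ix_i'$ differ there by at least $1$. The sums involving $\beta$ and $\beta'$ are each at most $1/4$ in absolute value. So $p$ and $p'$ differ there by at least $1/2$. It follows that
$$|x_i-x_i'|\le2D\quad\text{for all }i.\tag{5}$$
With $\zeta=\beta-\beta'$ and $q$ as in (4), we have
$$p-p'=\sum_{l=0}^k\alpha'_l(x_l-x'_l)+q,\tag{6}$$
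and hence $|q|\le31D$.

Let $(i^+,i^-)=(i,0)$ if $\zeta_i\ge0$, and $(i^+,i^-)=(0,i)$ otherwise. Then (6) can be rewritten as
$$p-p'=\sum_{l=0}^k\Big(\alpha'_l-\sum_{i:\,i^-=l}|\zeta_i|\Big)(x_l-x'_l)+\sum_{i=1}^k|\zeta_i|\,(x_{i^+}-x'_{i^-}).$$
All coefficients are nonnegative, since $\sum_i|\zeta_i|\le1/4$. Take the inner product with $c'-c=(p-p')/w$ and apply (1) to each term. Using $|x_{i^+}-x'_{i^-}|\le|x_i-x_0|+|x_{i^-}-x'_{i^-}|$, and then (4) and (5), we get
$$\frac{D^2}w\le2r\Big(\sum_l\alpha'_l|x_l-x'_l|+\sum_i|\zeta_i|\,|x_i-x_0|\Big)\le2r(30+31\kappa_k)D.$$
Thus $D\le122\kappa_krw<\varepsilon/4$. Now (5) forces $\mathbf x=\mathbf x'$. Then $|q|=D$ by (6), and (4) gives $\max_i|\zeta_i|<\varepsilon$. So $\beta=\beta'$, which proves disjointness.

*Step 4: counting.* Lemma A.1 gives $|\mathcal G|\sum_{\mathbf x}\mathbb P(a+g\in A_{\mathbf x})\le e^{15}$, where the sum is over admissible tuples. The probability in question is therefore at most $e^{15}(12\varepsilon)^k$. ∎

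**Lemma A.3.** *Let $c=a+\tau g$, $0<\delta\le\tau/w$ and $\lambda\ge0$. Then*
$$\mathbb P\big(\gamma_{x(c+\delta g')}(c)>\lambda\delta\big)\ \le\ \mathbb E\sum_{x:\,\gamma_x(c)>\lambda\delta}e^{-\gamma_x(c)^2/(2\delta^2)}\ \le\ \frac{\delta w}\tau\,e^{8-\lambda^2/4}.$$

*Proof.* The first inequality follows from (2) and the Gaussian tail bound, conditionally on $c$.

The optimizer $x(c)$ has gap at most $0$. By Lemma A.2(i) and convexity, the expected number of solutions with gap in $(0,t\delta]$ is therefore at most $e^{2t\delta w/\tau}-1\le(\delta w/\tau)e^{2t}$.

Group the gaps into the intervals $(u\delta,(u+1)\delta]$ for $u=\lambda,\lambda+1,\dots$. The middle expression is at most $\delta w/\tau$ times
$$\sum_ue^{2u+2-u^2/2}=\sum_ue^{6-u^2/4-(u-4)^2/4}\le(1+2\sqrt\pi)\,e^{6-\lambda^2/4}\le e^{8-\lambda^2/4}.\qquad∎$$

### A.2 Proof of Theorem 3.1

For the analysis, extend the observations to the end of the last epoch. Also draw probes for every block of depth at least $i_0$, whether or not the policy reaches it. Call a block *faulty* if $|\mathcal P|\le4$ and $\hat x_{n'}\notin\mathcal P$ for some step $n'$ of the block.

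**Lemma A.4.** *A block of depth $i\ge i_0$ is faulty with probability at most $e^{10-2(i+b)}$. Moreover,*
$$\mathbb P(|\mathcal P|\ge5)\lesssim\sigma_i:=\min\big\{(i+b)^2w^22^{-i},\ (i+b)^3w^62^{-3i/2}\big\}+(i+b)e^{-2(i+b)}.$$

*Proof.* Let the block be $[n,n+\ell)$. Write
$$\lambda=\lambda_i,\qquad\tau=n^{-1/2},\qquad\delta=\sqrt\ell/n,\qquad\theta=\delta/\tau\le2^{-i/2},$$
so that $r=2\lambda\delta$. Since $2^i/(i+b)$ increases with $i$, the choice of $i_0$ gives $2\lambda\theta w\le1$. Also $\lambda\ge2$. Write $\hat c_n=\mu+\tau g$ and $c_t=\mu+g_t$.

*The benchmark stays in the lead pack.* Let $\psi(g)=\max_{x\ne y}g^\top(x-y)/|x-y|$. This function is $1$-Lipschitz and has mean at most $2w$. Since $2\theta w\le1$ and $\theta\le1/2$, Gaussian concentration gives
$$\mathbb P(\theta\psi(g)>\lambda)\le e^{-2(\lambda-1)^2}\le e^{-\lambda^2/4}.$$

Condition on a value of $g$ with $\theta\psi(g)\le\lambda$, and fix $x$ with $\gamma:=\gamma_x(\hat c_n)>r$. For $n'$ in the block,
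$$n'(\hat c_{n'}-\hat c_n)=\sum_{t=n+1}^{n'}g_t-(n'-n)\tau g.$$
By (2), the event $\hat x_{n'}=x$ implies
$$e_x(\hat c_n)^\top\sum_{t=n+1}^{n'}g_t\ \ge\ n\gamma-\ell\tau\psi(g)=\sqrt\ell\,\big(\gamma/\delta-\theta\psi(g)\big)\ \ge\ \frac{\sqrt\ell\,\gamma}{2\delta}.$$
By the maximal inequality for a Gaussian random walk, this happens for some $n'$ in the block with probability at most $e^{-\gamma^2/(8\delta^2)}$.

Sum over $x$ and apply Lemma A.3 with $2\delta$ in place of $\delta$. We find that every $\hat x_{n'}$ in the block lies in $L(\hat c_n,r)$, except with probability $e^{9-\lambda^2/4}$.

*The probes find the lead pack.* Condition on $\hat c_n$. Suppose that the probes so far have returned a set $\mathcal P'$ of at most four solutions, which misses some $z\in L(\hat c_n,r)$. At the next probe $\hat c_n+rg'$, the solution $z$ strictly beats $y\in\mathcal P'$ whenever
$$g'^\top(z-y)/|z-y|>1.$$

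These standard Gaussian variables are nonnegatively correlated, because $(z-y)^\top(z-y')\ge0$ for binary vectors. By Slepian's inequality, the probability that all of them exceed $1$ is at least its value for independent variables, hence at least $p_0$. So the next probe returns a new solution with probability at least $p_0$.

Divide the probes into five equal groups. Suppose that in the end $|\mathcal P|\le4$ and $L(\hat c_n,r)\not\subseteq\mathcal P$. Then the supposition above held throughout, and some group added nothing. This has probability at most $5(1-p_0)^{m_i/5}\le5e^{-\lambda^2}$.

The block is therefore faulty with probability at most $e^{9-\lambda^2/4}+5e^{-\lambda^2}\le e^{10-2(i+b)}$.

*Splits are rare.* We have $rw/\tau=2\lambda\theta w\le1$, so Lemma A.3 applies with $r$ in place of $\delta$. It shows that $\mathcal P\subseteq L(\hat c_n,\lambda r)$, except with probability $m_ie^{8-\lambda^2/4}$. Now apply parts (ii) and (iii) of Lemma A.2, noting that $\lambda r/\tau=2\lambda^2\theta\le16(i+b)2^{-i/2}$. ∎

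**Correctness.** If no block is faulty, then almost surely $x_n=\hat x_n$ for all $n$. The probability that some block is faulty is at most
$$J\sum_{i\ge0}2^ie^{10-2(i+b)}\le2Je^{10-2b}\le\eta.$$

**Number of calls.** Minimality of $i_0$ gives $2^{i_0}\le64w^2(i_0+b)$. Hence $i_0+b\lesssim\Lambda$ and $2^{i_0}\lesssim w^2\Lambda$. The epochs $j\le i_0$ use fewer than $2^{i_0+1}$ calls in total.

In a later epoch, the blocks of depth $i_0$ use at most $2^{i_0}m_{i_0}\lesssim w^2\Lambda^2$ calls. A deeper block is processed only if its parent is split. Put $i_1=\lceil8\log_2w\rceil$. By Lemma A.4, the expected number of calls in the deeper blocks is at most a constant times
$$\sum_{i\ge i_0}2^i\sigma_im_{i+1}\ \lesssim\ \sum_{i=0}^{i_1}(i+b)^3w^2+\sum_{i>i_1}(i+b)^4w^62^{-i/2}+1\ \lesssim\ w^2\Lambda^4.$$
There are $J\lesssim\log T$ epochs, which gives the bound on $\mathbb EQ$.

**Excess loss.** Let $\omega(v)=\max_{x,y\in X}v^\top(x-y)$. The policy always has $F_{\hat c_n}(x_n)\ge F_{\hat c_n}(\hat x_1)$. Comparing the true optimum with $\hat x_1$, and then $\hat x_1$ with $x_n$, gives
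$$\max_XF_\mu-F_\mu(x_n)\le\omega(\hat c_1-\mu)+\omega(\hat c_n-\mu).$$
We have $\mathbb E\omega(g)\le2w$, and $\omega$ is $\sqrt{2\pi}\,w$-Lipschitz. So $\mathbb E\omega(g)^2\lesssim w^2$ by the Gaussian Poincaré inequality. Since $\mathbb P(x_n\ne\hat x_n)\le\eta$, Cauchy–Schwarz yields
$$\mathbb E\big[F_\mu(\hat x_n)-F_\mu(x_n)\big]\lesssim w\sqrt\eta.\tag{7}$$
Summing over $n$ completes the proof. ∎

### A.3 Proof of Theorem 3.2

On the cube instance, the posterior mean of $\mu$ after $n$ observations is $n\hat c_n/(T+n)$. Let $B_n$ be $\sqrt T$ times this vector. It is a centered Gaussian martingale with independent coordinates, so its increments are independent. Each coordinate has variance $u_n=n/(T+n)$, and
$$\frac{n'-n}{4T}\le u_{n'}-u_n\le\frac{n'-n}T\qquad(n\le n'\le T).\tag{8}$$
The benchmark selects the positive coordinates of $B_n$. Conditioning on the history and on the randomness of the policy gives
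$$\mathrm{EL}=\frac1{\sqrt T}\sum_{n=1}^T\mathbb EH_n(x_n),\qquad H_n(x)=\sum_{i=1}^d|B_{n,i}|\,\mathbf 1\{x_i\ne\hat x_{n,i}\}\ge0.\tag{9}$$
Let $I$ be the set of integers in $[T/2,T]$. Then $|I|\ge T/2$, and $u_n\in[1/3,1/2]$ for $n\in I$.

**Part (a).** Let $M=\lfloor d^2\log(1+T/d^2)\rfloor\ge1$. Define $n_1=1$ and $n_{k+1}=\lceil(1+d^{-2})n_k\rceil$. By induction, $n_k+d^2\le d^2(1+d^{-2})^k$, so $n_M\le T$.

Take $n=n_k$ and $n'=n_{k+h}$ with $k+h\le M$. Then $n'/n\ge1+h/d^2$. The correlation $\rho$ of $B_{n,i}$ and $B_{n',i}$ satisfies
$$1-\rho^2=1-\frac{u_n}{u_{n'}}=\frac{T(n'-n)}{(T+n)n'}\ge\frac14\min\{h/d^2,1\}.$$
The two signs differ with probability $\arccos(\rho)/\pi\ge\sqrt{1-\rho^2}/\pi$. By independence of the coordinates,
$$\mathbb P(\hat x_n=\hat x_{n'})\le\exp\big(-\min\{\sqrt h,d\}/7\big).$$

Let $Z$ count the ordered pairs $(k,k')\in\{1,\dots,M\}^2$ with $\hat x_{n_k}=\hat x_{n_{k'}}$. Since $M\le e^{d/7}$, we get $\mathbb EZ\le KM$ for a universal $K$. So $Z\le4KM$ with probability at least $3/4$.

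By Cauchy–Schwarz, the benchmark uses at least $M^2/Z$ distinct solutions. A policy that reproduces it needs a call for each. Hence $Q\ge M/(4K)$ with probability at least $1/4$, which proves (a).

**Part (b).** Take $n<n'$ in $I$ and let $s=\sqrt{u_{n'}-u_n}\le1$. Let $V$ count the coordinates with
$$B_{n,i}\in[s,2s]\quad\text{and}\quad B_{n',i}-B_{n,i}\le-3s.$$
Each coordinate qualifies independently with probability at least $\kappa_1s$, for a universal $\kappa_1>0$. The Chernoff bound gives
$$\mathbb P(V\le\kappa_1ds/2)\le e^{-\kappa_1ds/8}.$$
On a qualifying coordinate, any fixed $x$ disagrees with the benchmark at one of the two steps. So $H_n(x)+H_{n'}(x)\ge sV$ for every $x$.

Let $0<M\le\min\{T,d^2\}$. Call a step $n\in I$ *good* if $H_n(x_n)\le\kappa_1d/(16M)$. Suppose that two good steps with $n'-n\ge T/M$ use the same solution. By (8), $s^2\ge1/(4M)$, and therefore
$$V\le\frac{\kappa_1d}{8Ms}\le\frac{\kappa_1ds}2.$$

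Now let $Z$ count the ordered pairs of good steps, equal or not, that use the same solution. The Chernoff bound and (8) give
$$\mathbb EZ\le T\Big(1+\frac{2T}M+2\sum_{h\ge1}e^{-\kappa_1d\sqrt{h/T}/16}\Big)\le\frac{KT^2}M$$
for a universal $K$, since the series is $O(T/d^2)$.

Set $\kappa=1/(16K)$ and $M=16KN$, which lies in the allowed range. Let $G$ be the number of good steps. The policy deploys at most $Q$ distinct solutions, so $G^2\le QZ$. Hence
$$\mathbb EG\le\sqrt{\mathbb EQ\cdot\mathbb EZ}\le T/4.$$
In expectation, at least $T/4$ steps of $I$ are not good. By (9),
$$\mathrm{EL}\ge\frac1{\sqrt T}\cdot\frac T4\cdot\frac{\kappa_1d}{16M}\gtrsim\frac{d\sqrt T}N.\qquad∎$$

### A.4 Proof of Theorem 3.3

**Lemma A.5.** *For every $N>0$ there is a deterministic schedule that satisfies, on every instance,*
$$Q\lesssim N+\log T,\qquad\mathrm{EL}\lesssim w\sqrt T/N,\qquad\mathbb ES\lesssim w(\sqrt N+\log T).$$

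*Proof.* In epoch $j$, solve at the first step and then every $\ell_j=\lceil2^{3j/4}T^{1/4}/N\rceil$ steps. This makes $M_j\le1+N(2^j/T)^{1/4}$ calls. Summing over $j$ bounds $Q$.

Let $R(n)=\max_XF_\mu-\mathbb EF_\mu(\hat x_n)$. The solution $\hat x_n$ has the law of the maximizer of $\sqrt nF_\mu(x)+g^\top x$. Comparing this maximizer with the true optimum gives $R(n)\le w/\sqrt n$. For fixed $g$, adding the optimality inequalities for two values of $n$ shows that its $F_\mu$-value is nondecreasing in $n$. So $R$ is nonincreasing.

A solution computed at step $n$ of epoch $j$ adds at most $(\ell_j-1)(R(n)-R(n+\ell_j))$ to the excess loss. These terms telescope within the epoch to at most
$$(\ell_j-1)R(2^j)\le w\,2^{j/4}T^{1/4}/N.$$
Summing over $j$ bounds $\mathrm{EL}$.

Finally, let $n<n'$ be consecutive solving times with $n$ in epoch $j$. Then $\hat c_n=\hat c_{n'}+\delta g'$, where $\delta^2=1/n-1/n'$ and $g'$ is independent of $\hat c_{n'}$. Lemma A.3 with $\lambda=0$ and $\tau^2=1/n'$ gives
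$$\mathbb P(\hat x_n\ne\hat x_{n'})\lesssim w\sqrt{(n'-n)/2^j}.$$
If $\delta>\tau/w$, this bound holds trivially. The differences $n'-n$ for $n$ in epoch $j$ sum to at most $2^j$. By Cauchy–Schwarz, the epoch contributes $O(w\sqrt{M_j})$ to $\mathbb ES$. Summing over $j$ finishes the proof. ∎

**Upper bound.** Use the best of three policies.

- Solving at every step has price $CT$.
- Theorem 3.1 with $\eta=\min\{1/2,(C/(wT))^2\}$ gives price $O(Cw^2\log^5(2wT+1/C))$.
- Lemma A.5 with $N=(w\sqrt T/C)^{1/2}$ gives price $O(C(N+\log T))$.

**Lower bound.** Take the cube instance with $d=\lfloor\sqrt{2\pi}\,w\rfloor\ge w$. Its width is at most $w$. It suffices to bound the price averaged over $\mu$. Put $N=\mathbb EQ\ge1$, and recall from (9) that $\mathrm{EL}\ge0$.

If $N>\kappa\min\{T,d^2\}$, the price is at least $\kappa CN^*$. Otherwise, Theorem 3.2(b) shows that it is at least a constant times
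$$CN+d\sqrt T/N\ \ge\ \max\big\{C,\ (Cd\sqrt T)^{1/2}\big\}\ \ge\ CN^*.\qquad∎$$

### A.5 Proof of Theorem 3.4

Both lower bounds use the cube instance with $d=\lfloor\sqrt{2\pi}\,w\rfloor$ and average over $\mu$.

**Part (a).** Let $\ell=\lceil(CT)^{2/3}/12\rceil$ and $s=\sqrt{\ell/T}$. The conditions on $C$ and $T$ give $\ell\asymp(CT)^{2/3}$, $\ell\le T/6$ and $ws\lesssim1$. The set $I$ contains at least $T/(12\ell)$ disjoint windows of $3\ell$ consecutive steps.

Fix a window and a coordinate of $B$. Consider four independent events.

1. At the first step of the window, the coordinate lies in $[4s,5s]$.
2. During the first third, it stays within $2s$ of that value.
3. From the last step of the first third to the first step of the last third, it falls by at least $11s$.
4. During the last third, it stays within $2s$ of its value at the start of that third.

The first event has probability $\gtrsim s$. By (8) and Kolmogorov's inequality, the second and fourth each have probability at least $3/4$. The third has probability at least a positive constant, since the increment has variance at least $s^2/4$.

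When all four occur, the coordinate is at least $2s$ throughout the first third and at most $-2s$ throughout the last third. This happens for some coordinate with probability $\gtrsim\min\{1,ds\}\gtrsim ws$.

In that case, either the policy changes its solution inside the window and pays $C$, or the window contributes at least $2s\ell/\sqrt T\gtrsim C$ to (9). Summing over the windows gives
$$\mathrm{EL}+C\,\mathbb ES\ \gtrsim\ \frac T\ell\cdot ws\cdot C\ \asymp\ wC^{2/3}T^{1/6}.$$
The claim for single-incumbent policies follows from $S\le Q$.

**Part (b).** Run the policy of Theorem 3.1 in the background with $\eta=(wT)^{-4}$. Adopt its current solution only at the solving times of Lemma A.5, with $N=(\sqrt T/C)^{2/3}$. This needs no further calls, so $\mathbb EQ\lesssim w^2\log^5(2wT)$.

With probability at least $1-\eta$, the deployed solutions equal those of the schedule. By (7), the remaining event adds $O(wT\sqrt\eta)=O(C)$ to $\mathrm{EL}$. It adds at most $T\eta\le1$ to $\mathbb ES$. The claim now follows from Lemma A.5 and
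$$w\sqrt T/N=Cw\sqrt N=wC^{2/3}T^{1/6}.$$

**Part (c).** The upper bound is Lemma A.5 with $N=(w\sqrt T/C)^{1/2}$.

For the lower bound, condition on the solving times. Suppose that the solution used at step $n'$ was computed at step $n$. By the martingale property and (8), the expected excess loss at step $n'$ is
$$\frac d{\sqrt T}\Big(\mathbb E\max\{B_{n',1},0\}-\mathbb E\max\{B_{n,1},0\}\Big)=\frac{d(\sqrt{u_{n'}}-\sqrt{u_n})}{\sqrt{2\pi T}}\gtrsim\frac{d(n'-n)}{T^{3/2}}.$$

If $Q>T/2$, the price is at least $CT/2$. Otherwise, by convexity, the ages $n'-n$ sum over all steps to at least $(T^2/Q-T)/2\ge T^2/(4Q)$. The price is then at least a constant times $CQ+d\sqrt T/Q\ge\sqrt{Cw}\,T^{1/4}$. ∎
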